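# On Unification with Fuzzy Constants: Fixed Points, Dimension and the Most General Substitution of PLFC

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proof procedure of the possibilistic logic PLFC substitutes fuzzy constants for variables without recording what their unknown values depend on. We ask what such a substitution proves. In the original semantics it is unsound. We therefore suppose that the unknown values vary continuously, and we confine factoring, fusion and merging to clauses without imprecise terms. Then (i) the calculus is sound exactly when all finite powers of the domain have the fixed point property; (ii) on $[0,1]^d$, with closed convex cuts, it finds the exact certainty of a conjunctive query over attributes with full-dimensional ranges if no attribute occurs more than $d+1$ times, and this fails for $d+2$; (iii) on the Hilbert cube it is refutation complete, after a normalization, for finite bases with constant weights and fixed cuts having interior points; and (iv) in every finite dimension, answering one query with unrestricted repetitions is $\Pi^0_1$-complete.

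## 1 INTRODUCTION

PLFC extends possibilistic logic with fuzzy constants and variable weights [Dubois et al., 1998]. Its semantics and proof procedure are due to [Alsinet et al., 1999]. The procedure rests on the *most general substitution* (mgs) of two literals, which takes the place of classical unification.

A fuzzy constant is an existential quantifier, so the value of $A$ in $p(x,A)$ may depend on $x$. The mgs ignores this dependence and can solve circular equations such as $x=s(x)$. We show that this makes the procedure unsound. However, fuzzy constants usually describe quantities, such as temperatures and prices, that range over compact intervals. There $x=s(x)$ does have a solution if $s$ is continuous. This suggests a question: *is the mgs a calculus of fixed point theorems, and if so, which ones does it prove?*

The answer depends on dimension. Once the auxiliary rules are restricted, Brouwer's theorem makes the calculus sound on cubes. For the conjunctive queries of Section 5, it is exact on $[0,1]^d$ up to $d+1$ occurrences of each predicate. With $d+2$ occurrences a query can express the topological Radon theorem, which the calculus misses. With no bound on occurrences, no effective calculus is sound and complete. In infinite dimension these obstacles disappear, for bases with fixed cuts satisfying a non-covering condition.

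Later work on PLFC compared its Horn fragment with a formalism based on Gödel logic [Alsinet et al., 2002], for which there are propositional completeness results [Alsinet and Godo, 2000]. We know of no published treatment of the question above. The standard justification of unification without the occurs check uses infinite trees [Huet, 1976; Colmerauer, 1982]. Our results justify it on numerical domains and determine the dimension needed. [Braitt et al., 2014] make two terms everywhere unequal by affine operations over $\mathbb Z_2$, and our countermodels are also affine. [Taylor, 2006; 2015] studies identities between continuous operations, including undecidability and obstructions of Borsuk–Ulam type. [Franek and Krčál, 2015] derive the undecidability of robust solvability, for given maps, from an extension problem. Here the maps are arbitrary and only the pattern of their arguments is given.

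Sections 2 and 3 present the logic and the mgs. Section 4 introduces continuity and settles soundness. Sections 5 and 6 contain the completeness results, and Section 7 proves undecidability.

## 2 PLFC CLAUSES

We follow [Alsinet et al., 1999], with a single sort. A *context* consists of a domain $U$ and a normalized membership function $A:U\to[0,1]$ for each fuzzy constant $A$. Each point of $U$ is identified with a *precise constant* naming it. The cuts $[A]_t=\{u\mid A(u)\ge t\}$ are non-empty, and we write $U$ for the constant $[A]_0$. A *world* $w$ interprets the predicates as crisp relations. A possibility distribution $\pi$, not necessarily normalized, maps worlds to $[0,1]$.

A *clause* is a pair $(\varphi,f)$. Here $\varphi$ is a list of literals, read as a disjunction. The *weight* $f$ is a $[0,1]$-valued function of a tuple $\bar x=x_1,\dots,x_n$ containing the variables of $\varphi$.

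The proof procedure starts by replacing each fuzzy constant $A$ in $\varphi$ by $[A]_f$, and we take clauses in this form. Thus a term is a variable, a precise constant, or an *imprecise term* $[A]_h$, whose *level* $h$ is a function of $\bar x$. A clause is *precise* if $\varphi$ has no imprecise term. Its weight may still mention fuzzy sets.

Let $[A_1]_{h_1},\dots,[A_k]_{h_k}$ be the occurrences of imprecise terms in $\varphi$. We write $\varphi[\bar c,\bar u]$ for the ground clause with $\bar c$ in place of $\bar x$ and $u_j$ in place of the $j$-th occurrence. The truth value $w(\varphi(\bar c))$ is 1 if $w\models\varphi[\bar c,\bar u]$ for some choice of $u_j\in[A_j]_{h_j(\bar c)}$, and 0 otherwise. Then $\pi\models(\varphi,f)$ means that

$$\inf_w\max\bigl(1-\pi(w),\,w(\varphi(\bar c))\bigr)\ge f(\bar c)\quad\text{for all }\bar c.$$

Equivalently, every world $w$ satisfies

$$f(\bar c)>1-\pi(w)\ \Longrightarrow\ w(\varphi(\bar c))=1\qquad\text{for all }\bar c. \tag{1}$$

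## 3 THE MOST GENERAL SUBSTITUTION

**Definition 1 (mgs)** *Given two literals with the same predicate, take as nodes the variables of their clauses, the precise constants, and the individual occurrences of imprecise terms in the two literals. Join the terms in corresponding argument positions, and call the connected components* classes. *The mgs $\theta$ exists if each class has at most one node that is not a variable. It sends the variables of a class to that node, or to a representative variable if there is none.*

Let $\bar y$ be the representative variables. Given values for them, let $\Theta(\bar y)$ be the set of assignments $X$ to the old variables such that:

- $X$ is constant on classes and agrees with $\bar y$ and with the precise constants;
- a class containing $[A]_h$ receives a value in $[A]_{h(X)}$.

This set is non-empty, by normalization. A weight or level $g$ becomes

$$g\theta(\bar y)=\inf\{g(X)\mid X\in\Theta(\bar y)\}.$$

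These definitions cover Algorithm 1 of [Alsinet et al., 1999], with different occurrences of an imprecise term kept apart. They are slightly more liberal. That algorithm rejects some further cases, such as a variable bound to a cut whose level mentions it, and its weights and levels may be lower. The soundness proof below allows for this, and there is no difference in the derivations used for completeness.

We write $K\vdash C$ for derivability by the following rules. The premises of Res have disjoint variables, and $\theta$ is the mgs of $L$ and $L'$.

$$\frac{(L\vee\varphi,f),\ \ (\neg L'\vee\psi,g)}{((\varphi\vee\psi)\theta,\ \min(f,g)\theta)}\,[Res]\qquad\qquad \frac{(L\vee L'\vee\varphi,\ f)}{((L\vee\varphi)\theta,\ f\theta)}\,[Fac]$$

$$\frac{(\varphi(\bar y),\ f(x,\bar y))}{(\varphi(\bar y),\ \sup_x f(x,\bar y))}\,[FR]\qquad\qquad\frac{(\varphi,f),\ \ (\varphi,g)}{(\varphi,\ \max(f,g))}\,[GM]$$

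Resolution, fusion and merging are the original rules, and we have added classical factoring. **Res applies to all clauses, while Fac, FR and GM apply only to precise clauses.** Example 3 explains the restriction.

**Example 1** Let the core $[A]_1$ have at least two points, and consider

s1: $(p(x,A),1)$,  s2: $(\neg p(y,y),1)$.

The original algorithm turns $\{y/x,\ y/[A]_1\}$ into $\{y/[A]_1,\ x/[A]_1\}$, and the resolvent is $(\bot,1)$. Yet both clauses hold when $p$ is inequality. Hence the proof procedure of [Alsinet et al., 1999] is unsound for their semantics. The step is not an instance of their displayed rule GR, so that rule is not affected. □

**Example 2** On $[0,100]$ take the trapezoidal sets $A=[40;50;50;60]$, $B=[25;35;35;45]$ and $cheap=[0;0;30;50]$. Suppose that at any price the quantity supplied is about 50, and that any quantity fetches a price of about 35. To ask whether there is a cheap equilibrium price we use

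s1: $(supply(x,A),\,0.9)$,  s2: $(price(y,B),\,0.8)$,

s3: $(\neg supply(x,y)\vee\neg price(y,x),\ cheap(x))$.

Since $[B]_{0.8}=[33,37]$ and $cheap(37)=0.65$, two resolution steps give $(\bot,0.65)$.

The original semantics supports no positive degree. Let the supply be 49 for $x<35$ and 51 otherwise, and let the price be 36 for $y<50$ and 34 otherwise. Then there is no equilibrium. But if both curves are continuous they must cross, and Theorem 2 will show that 0.65 is then the exact degree. □

## 4 CONTINUOUS WITNESSES

### 4.1 SEMANTICS

From now on $U$ is a topological space.

**Definition 2 (Continuous entailment)** Witnesses *for a clause $(\varphi,f)$ are continuous maps $s_j:U^n\to U$, one for each imprecise occurrence, with $s_j(\bar c)\in[A_j]_{h_j(\bar c)}$ for all $\bar c$. A world $w$* realizes *the clause on $S\subseteq U^n$ if, for some witnesses, $w\models\varphi[\bar c,\bar s(\bar c)]$ for all $\bar c\in S$.*

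*A distribution $\pi$ is a* continuous model *of $K$ if every world $w$ realizes every $(\varphi,f)\in K$ on $\{f>1-\pi(w)\}$. We write $K\models_c C$ if $\pi\models C$ for every continuous model $\pi$ of $K$.*

Only the premises are strengthened, and conclusions keep their original meaning. For precise clauses nothing changes. Put

$$\mathrm{Inc}(K)=\sup\{\alpha\mid K\models_c(\bot,\alpha)\},\qquad \mathrm{Der}(K)=\sup\{\alpha\mid K\vdash(\bot,\alpha)\},$$

with $\sup\emptyset=0$. For $\alpha\in(0,1]$, an *$\alpha$-world* of $K$ is a world realizing every $(\varphi,f)\in K$ on $\{f\ge\alpha\}$.

**Proposition 1** *If $K$ has an $\alpha$-world, then $\mathrm{Inc}(K)\le\alpha$. Otherwise $K\models_c(\bot,\alpha)$.*

*Proof.* Give an $\alpha$-world possibility $1-\alpha$ and all other worlds possibility 0. This is a continuous model, since constant witnesses in the cores serve for the other worlds. It violates $(\bot,\beta)$ for all $\beta>\alpha$. Conversely, if a continuous model $\pi$ violates $(\bot,\alpha)$, some $w$ has $1-\pi(w)<\alpha$, and $w$ is an $\alpha$-world. □

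**Example 3** On $U=[0,1]$ take the crisp sets $L=[0,\frac12]$ and $R=[\frac12,1]$. The clauses $(p(x,U),L(x))$, $(p(x,U),R(x))$ and $(\neg p(y,y),1)$ hold when $p$ is inequality, with the constant witnesses 1 and 0. Merging the first two would give $(p(x,U),1)$, and then $(\bot,1)$. So unrestricted merging cannot be combined with the mgs, even for constant witnesses. □

### 4.2 SOUNDNESS

**Theorem 1 (Soundness)** *In any context with domain $U$, the following are equivalent:*

*(i) $K\vdash C$ implies $K\models_c C$, for all $K$ and $C$;*

*(ii) for every $m\ge1$, every continuous map $U^m\to U^m$ has a fixed point.*

A fixed point need not depend continuously on parameters, so a resolvent need not have continuous witnesses. We therefore carry along the equations that define the witnesses. The same device appears as the "pseudogates" of [Filos-Ratsikas et al., 2021].

*Proof.* (i)⇒(ii). The clauses $(p(x_1,\dots,x_m,U,\dots,U),1)$ and $(\neg p(\bar y,\bar y),1)$ resolve to $(\bot,1)$. If a continuous $F:U^m\to U^m$ has no fixed point, its graph is an $\alpha$-world of these clauses for every $\alpha$. This contradicts (i).

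(ii)⇒(i). Fix a continuous model $\pi$ of $K$ and a world $w$. Call $(\varphi,f)$ *implicitly true* if there are $m\ge0$ and continuous maps $F:U^n\times U^m\to U^m$ and $s_j:U^n\times U^m\to U$ such that, whenever $F(\bar c,\bar v)=\bar v$:

(a) $s_j(\bar c,\bar v)\in[A_j]_{h_j(\bar c)}$ for all $j$;

(b) if $f(\bar c)>1-\pi(w)$, then $w\models\varphi[\bar c,\bar s(\bar c,\bar v)]$.

The clauses of $K$ are implicitly true with $m=0$. By (ii), $F(\bar c,\cdot)$ has a fixed point for every $\bar c$, so implicit truth implies (1). It remains to show that the rules preserve implicit truth.

Lowering weights or levels clearly preserves it. For precise clauses it is equivalent to (1), which Fac, FR and GM preserve.

Consider Res, with data $(F_1,\bar s_1)$ and $(F_2,\bar s_2)$ for the premises. Introduce an unknown $z_\kappa\in U$ for each class $\kappa$ containing an imprecise occurrence. Let $i(\kappa)$ be the premise containing that occurrence, and $s_\kappa$ its map. The values of $\bar y$ and $\bar z$ determine continuously an assignment $X=(X_1,X_2)$ to the variables of the two premises. For the resolvent, take as auxiliary tuple $(\bar v_1,\bar v_2,\bar z)$, with the fixed point equations

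$$\bar v_1=F_1(X_1,\bar v_1),\qquad \bar v_2=F_2(X_2,\bar v_2),\qquad z_\kappa=s_\kappa(X_{i(\kappa)},\bar v_{i(\kappa)}).$$

An imprecise occurrence inherited from a premise keeps its map. An occurrence that replaces a variable of class $\kappa$ receives the map $z_\kappa$.

At any solution, (a) for the premises gives $X\in\Theta(\bar y)$. Hence $g(X)\ge g\theta(\bar y)$ for every weight or level $g$. In particular $[A]_{h(X)}\subseteq[A]_{h\theta(\bar y)}$, which gives (a) for the resolvent.

If $\min(f,g)\theta(\bar y)>1-\pi(w)$, then (b) applies to both premises at $X$. By the equations for $\bar z$, the two resolved literals have the same ground arguments, so one of them is false. Some remaining literal is therefore true, which gives (b). □

By the theorems of Brouwer and Schauder, the calculus is sound on $[0,1]^d$ and on $[0,1]^{\mathbb N}$, whatever the membership functions. It is unsound on a circle, and on a discrete domain with more than one point.

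## 5 CONJUNCTIVE QUERIES

**Definition 3 (Query base)** *A* declaration *of an* attribute *$p$ is a clause $(p(x_1,\dots,x_m,C_p),\alpha_p)$, with distinct variables, a constant weight, and a cut $C_p$ of constant level, called its* range. *A* query *is a precise clause*

$$\bigl(\neg p_1(\bar t_1,o_1)\vee\dots\vee\neg p_n(\bar t_n,o_n),\ \ \min(\beta,B_1(v_1),\dots,B_r(v_r))\bigr),$$

*where the $v_j$ are variables and predicates may be repeated. We call $o_i$ the* output *of the $i$-th literal. A* query base *consists of a query and one declaration for each of its predicates.*

As in Example 2, $\mathrm{Inc}(K)$ measures the certainty that the atoms have a common solution in which each $v_j$ is $B_j$. When all $\alpha_p=1$, it is the original inconsistency degree, taken over the worlds where the attributes are continuous functions. Indeed, shrinking each attribute to the graph of its witness preserves the query clause.

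**Proposition 2** *Let $(\bigvee_i\neg p_i(\bar t_i,o_i),\,g)$ be a precise clause whose outputs are distinct variables. From it and declarations of the $p_i$, resolution derives the empty clause with weight*

$$\min\Bigl(\min_i\alpha_{p_i},\ \inf\{g\mid o_i\in C_{p_i}\text{ for all }i\}\Bigr),$$

*a function of the remaining variables.*

*Proof.* Resolve the literals in turn with their declarations. The variables of a declaration are distinct, so they match any terms in $\bar t_i$. The only variable of the current clause that becomes bound is $o_i$, and it is bound to $C_{p_i}$. The other outputs remain distinct variables. □

### 5.1 EXACTNESS: At Most $d+1$ Occurrences

**Theorem 2 (Exactness)** *Let $U=[0,1]^d$, with $1\le d<\infty$, and let all cuts be closed and convex. Let $K$ be a query base whose ranges have non-empty interior. If no attribute occurs more than $d+1$ times in the query, then $\mathrm{Der}(K)=\mathrm{Inc}(K)$.*

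*If this degree is positive, it is attained by factoring literals with equal predicate and output as long as possible, resolving with the declarations, and applying FR.*

The idea is that one coordinate of a witness suffices to enforce one factoring step.

*Proof.* Theorem 1 gives $\mathrm{Der}(K)\le\mathrm{Inc}(K)$. Let $0<\alpha<\mathrm{Inc}(K)$, so that $K$ has no $\alpha$-world. It suffices to show that the stated derivation, which does not depend on $\alpha$, exists and has final weight at least $\alpha$.

We have $\beta\ge\alpha$, since otherwise constant attributes give an $\alpha$-world. We also have $\alpha_p\ge\alpha$ for each $p$, since otherwise we may make $p$ empty and the other attributes constant.

*Step 1: identifying terms.* Let $T$ be the set of variables and precise constants of the query. For a constant $t$ put $D_t=\{t\}$. For a variable $t$ put $D_t=\bigcap_{v_j=t}[B_j]_\alpha$, an empty intersection being $U$. These sets are closed and convex.

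Start with equality $\sim_0$ on $T$. Suppose that two surviving literals $i\ne j$ have $p_i=p_j$ and $o_i\sim_{k-1}o_j$. Obtain the equivalence $\sim_k$ by also identifying $\bar t_i$ with $\bar t_j$ componentwise, and delete literal $j$. The process stops at some $\sim_N$, and *at most $d$ steps concern any one attribute*.

For a final class $E$ put $D_E=\bigcap_{t\in E}D_t$, and write $[t]$ for the final class of $t$. Consider three obstructions:

(a) $D_E=\emptyset$ for some class $E$;

(b) $C_{p_i}\not\subseteq D_{[o_i]}$ for some surviving literal $i$;

(c) $o_i\sim_N o_j$ for two surviving literals, which then have $p_i\neq p_j$.

*Step 2: without obstructions, the derivation succeeds.* As (a) fails, no class has two constants, so every step above is an application of Fac. As (b) fails and ranges are not singletons, no output class contains a constant. As (c) fails, the outputs are now distinct variables.

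Apply Proposition 2, and give the remaining variables values in their sets $D_E$. Since (a) and (b) fail, the weight there is at least $\alpha$. So FR gives $(\bot,\gamma)$ with $\gamma\ge\alpha$.

*Step 3: an obstruction yields an $\alpha$-world.* Choose pairwise disjoint closed boxes $Z_p\subseteq C_p$ with non-empty interior. In case (b), also arrange that $Z_{p_i}\cap D_{[o_i]}=\emptyset$ for one offending $i$. This is possible because $D_{[o_i]}$ is closed and the convex set $C_{p_i}$ is the closure of its interior.

We build affine witnesses $s_p$ with values in $Z_p$, one coordinate at a time. A *specification* $\sigma$ fixes some coordinates $s_{p,l}$ as affine functions with values in the $l$-th side of $Z_p$. Let $S_k(\sigma)$ be the set of maps $\nu:T\to U$ such that:

- $\nu$ is constant on $\sim_k$-classes, and $\nu(t)\in D_t$ for all $t$;
- $\nu(o_i)\in Z_{p_i}$ for every literal $i$ of the original query;
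- $\nu(o_i)_l=s_{p_i,l}(\nu(\bar t_i))$ for every such $i$ and every specified coordinate $l$ of $s_{p_i}$.

This set is compact and convex, and it shrinks when $\sigma$ is extended. Each obstruction gives $S_N(\emptyset)=\emptyset$.

Suppose $S_k(\sigma)=\emptyset$, where step $k$ concerns literals $i,j$ with attribute $p$. The linear map $\delta(\nu)=\nu(\bar t_i)-\nu(\bar t_j)$ has no zero on $S_{k-1}(\sigma)$, since a zero would belong to $S_k(\sigma)$. By convex separation, there is a linear functional $\lambda$ with

$$\lambda(\delta(\nu))>0\quad\text{for all }\nu\in S_{k-1}(\sigma).$$

Take an unspecified coordinate $l$ of $s_p$. Extend $\sigma$ to $\sigma'$ by $s_{p,l}=c+\varepsilon\lambda$, where $c$ is the midpoint of the $l$-th side of $Z_p$ and $\varepsilon>0$ is small. Any $\nu\in S_{k-1}(\sigma')$ has $\nu(o_i)=\nu(o_j)$, and hence $\lambda(\delta(\nu))=0$. Therefore $S_{k-1}(\sigma')=\emptyset$.

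Descend in this way from $k=N$ to $k=1$. Each attribute needs at most $d$ coordinates, so we reach a specification with $S_0(\sigma)=\emptyset$. Fill the remaining coordinates with midpoints, and interpret each $p$ as the graph of $s_p$. A false instance of the query with weight at least $\alpha$ would belong to $S_0(\sigma)$. So this is an $\alpha$-world, a contradiction. Hence there is no obstruction, and Step 2 applies. □

### 5.2 SHARPNESS: $d+2$ Occurrences

We use the topological Radon theorem [Bajmóczy and Bárány, 1979]: a continuous map from a $(d+1)$-simplex to $\mathbb R^d$ takes the same value at two points lying in disjoint faces.

**Theorem 3 (Sharpness)** *For each finite $d\ge1$ there is a query base over $U=[0,1]^d$, with one attribute of range $U$, all weights 1 and $d+2$ query literals, such that $\mathrm{Inc}(K)=1$ and $\mathrm{Der}(K)=0$.*

*Proof.* Let $\mathbf 0=(0,\dots,0)$ and $\mathbf 1=(1,\dots,1)$. Take the declaration $(p(x_1,\dots,x_{d+1},U),1)$ and the query $(\bigvee_{i=0}^{d+1}\neg p(\bar t_i,y),1)$. All entries of the tuples $\bar t_i$ are distinct new variables, except that

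$$t_{0,1}=\mathbf 0,\qquad t_{i,i}=t_{i,i+1}\quad(1\le i\le d),\qquad t_{d+1,d+1}=\mathbf 1.$$

Given a witness $s$, apply Radon's theorem to $s(r_1\mathbf 1,\dots,r_{d+1}\mathbf 1)$ on the simplex $0\le r_1\le\dots\le r_{d+1}\le1$. Every facet contains at least one of any two disjoint faces, since it omits only one vertex. So some value $y$ is attained on all facets. The facets are $r_1=0$, $r_i=r_{i+1}$ and $r_{d+1}=1$, so the query has a false instance. Hence there is no $\alpha$-world, and $\mathrm{Inc}(K)=1$.

All derived weights are 1, so a refutation would also be a refutation of the same clauses over $[0,1]^{d+1}$. On that domain, let $s$ return the first coordinates of its $d+1$ arguments. A false instance of the query would give $0=y_1=\dots=y_{d+1}=1$. So the graph of $s$ is an $\alpha$-world for every $\alpha$, and Theorem 1 excludes a refutation. □

**Example 4** For $d=1$, the query says that $s(0,x)=s(z,z)=s(x',1)$ is solvable for every continuous $s:[0,1]^2\to[0,1]$. This is true, although the three terms have no unifier, even among infinite trees. □

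With weights 1 and ranges $U$, a query base is a flattened system of term equations, and Step 1 is unification without the occurs check [Huet, 1976]. Suppose that each function symbol occurs at most $d+1$ times. Then the system is solvable under every continuous interpretation on $[0,1]^d$ if and only if that unification succeeds. The bound $d+1$ is best possible.

## 6 ARBITRARY CLAUSES IN INFINITE DIMENSION

Let $K$ be a finite base in which all levels are constant. Let its weights be max-min combinations of numbers and memberships $B(x)$, and let $\mathcal B$ be the set of fuzzy constants occurring in them.

We normalize $K$ by naming its witnesses. A clause $(\varphi,f)$ with variables $\bar x$ and imprecise occurrences $C_1,\dots,C_k$ is replaced by declarations $(q_j(\bar x,C_j),1)$ of new attributes, together with the precise clause

$$\bigl(\neg q_1(\bar x,u_1)\vee\dots\vee\neg q_k(\bar x,u_k)\vee\varphi[\bar x,\bar u],\ f\bigr).$$

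Call the result $K^\sharp$. An $\alpha$-world of $K^\sharp$ is one of $K$. Conversely, an $\alpha$-world of $K$ extends to one of $K^\sharp$ by the graphs of its witnesses. So $\mathrm{Inc}(K^\sharp)=\mathrm{Inc}(K)$.

**Theorem 4 (Refutation completeness)** *Let $U=[0,1]^{\mathbb N}$, let $K$ be as above, and let the members of $\mathcal B$ have closed cuts. Suppose that, for every imprecise term $C$ of $K$ and every $\alpha\in(0,1]$,*

$$\operatorname{int}C\ \not\subseteq\ \bigcup\{[B]_\alpha\mid B\in\mathcal B,\ C\not\subseteq[B]_\alpha\}. \tag{2}$$

*Then $\mathrm{Der}(K^\sharp)=\mathrm{Inc}(K)$.*

For constant weights, (2) only asks that each $C$ have an interior point.

*Proof.* Theorem 1 gives $\le$. Suppose that $K$ has no $\alpha$-world. We derive $(\bot,\gamma)$ with $\gamma\ge\alpha$.

For each new attribute $q$, remove from $\operatorname{int}C_q$ the union in (2) and the precise constants of $K$. What remains is a non-empty open set. Inside these sets choose pairwise disjoint copies $Z_q$ of $U$. Every finite power of $U$ embeds in $U$, so there are *injective* witnesses $s_q$ with values in $Z_q$. Let $G$ be the set of ground atoms $q(\bar c,s_q(\bar c))$.

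Consider the ground instances of the precise clauses of $K^\sharp$ that have weight at least $\alpha$ and all their new atoms in $G$. Deleting the new literals leaves a propositionally unsatisfiable set, as otherwise $K$ would have an $\alpha$-world. By compactness and the completeness of propositional resolution, these instances derive a ground clause consisting only of negated atoms of $G$.

Lift this derivation with Res and Fac, as in [Robinson, 1965]. At the assignments given by the ground derivation, each step takes the minimum of the weights of its premises. We obtain a precise clause $(\psi,g)$ and an assignment $\nu$ with $g(\nu)\ge\alpha$, which sends every literal of $\psi$ to the negation of an atom of $G$. The weight $g$ is again a max-min combination.

The outputs of $\psi$ are variables, because the $Z_q$ avoid the constants of $K$. If two literals have the same output, disjointness and injectivity show that they coincide under $\nu$. They can therefore be factored, preserving the properties above. We may thus assume that the outputs are distinct, and apply Proposition 2.

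Let $o$ be the output of a $q$-literal. Since $\nu(o)\in Z_q$, the inequality $B(\nu(o))\ge\alpha$ implies $C_q\subseteq[B]_\alpha$ for $B\in\mathcal B$. Hence $g$ stays at least $\alpha$ when the outputs move over their ranges and the other variables keep their values. Now FR finishes the derivation. □

## 7 UNDECIDABILITY IN FINITE DIMENSION

One might hope to close the gap of Theorem 3 by adding Radon's theorem and similar principles as rules. No effective list of rules suffices.

**Theorem 5 (Undecidability)** *Fix a finite $d\ge1$ and let $U=[0,1]^d$. Consider query bases with all weights 1, all ranges $U$, and no precise constants other than $\mathbf 0$ and $\mathbf 1$. For these, the problem whether $K\models_c(\bot,1)$ is $\Pi^0_1$-complete. In particular, it is not recursively enumerable.*

### 7.1 LOOPS AND CLOSED COVERS

Let $H$ be a graph on $\{1,\dots,N\}$, and let $X$ be the simplicial complex of its cliques. Let $c_0,\dots,c_{2m}=c_0$, with $m\ge2$, be a closed walk whose consecutive vertices are equal or adjacent.

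Deciding whether the walk is contractible in $X$ is $\Sigma^0_1$-hard. Indeed, the halting problem reduces to the word problem for finitely presented groups, by the Novikov–Boone theorem [Rotman, 1995]. A presentation and a word effectively give a finite simplicial complex and a loop, and a barycentric subdivision is a clique complex. By adding isolated vertices we may assume $N=kd+1$ with $k\ge1$.

Put $I=[0,1]$. In $I^m$ consider the vertices $v_j=1^j0^{m-j}$ and $v_{m+j}=0^j1^{m-j}$, for $0\le j\le m$. The edges $e_j=[v_{j-1},v_j]$ form a simple closed curve $\Gamma$. A cover of $I^m$ by closed sets $D_1,\dots,D_N$ is *good* if:

1. $D_i\cap D_{i'}=\emptyset$ for distinct non-adjacent $i,i'$;
2. $D_i\cap e_j=\emptyset$ unless $i\in\{c_{j-1},c_j\}$;
3. $v_j\notin D_i$ unless $i=c_j$.

The next statement is a standard nerve argument.

**Proposition 3** *A good cover exists if and only if the walk is contractible.*

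*Proof.* By compactness, conditions 1–3 persist for small open neighbourhoods of the $D_i$. A subordinate partition of unity, read as barycentric coordinates, gives a map $\phi:I^m\to X$. It sends $v_j$ to $c_j$, and $e_j$ into the simplex spanned by $c_{j-1}$ and $c_j$. So the walk is homotopic to $\phi|_\Gamma$, which is contractible because $I^m$ is.

Conversely, view a contractible walk as a map $\Gamma\to X$ that is linear on edges. After identifying $\Gamma$ with the boundary of a square, this map extends over the square. By Tietze's theorem, the identification extends to a map from $I^m$ to the square. Hence the walk extends to $\phi:I^m\to X$. In barycentric coordinates, the sets $D_i=\{\phi_i\ge1/N\}$ form a good cover. □

Each condition in 1–3 says that $P\cap\bigcap_{i\in\Lambda}D_i=\emptyset$, for a face $P$ of $I^m$ (possibly the whole cube) and a non-empty set $\Lambda$ of indices. List these conditions as $(P_r,\Lambda_r)$, for $r=1,\dots,M$.

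### 7.2 PROOF OF THEOREM 5

All weights are 1, so by Proposition 1, $K\models_c(\bot,1)$ fails exactly when $K$ has a 1-world. This happens exactly when, for some witnesses, the equations expressed by the query atoms have no solution.

*Upper bound.* By compactness, unsolvability persists under small uniform changes of the witnesses. We may therefore take them to be Bernstein polynomials with rational coefficients in $[0,1]$. These can be enumerated and tested with Tarski's decision procedure for the reals. So non-entailment is recursively enumerable.

*The reduction.* Take $k$ attributes with $2+m+N$ inputs each. Together their witnesses form an arbitrary continuous map

$$s:U^2\times U^m\times U^N\to U^k=I^{N-1}.$$

An equation $s(\bar t)=s(\bar t')$ is expressed by $2k$ atoms with $k$ new output variables.

For each $r$ define a system $E_r(z,z')$ as follows. Let $\bar x$ have $z$ at the coordinates where $P_r$ is constantly 0, $z'$ where it is constantly 1, and new variables elsewhere. For each $i\in\Lambda_r$ include an equation

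$$s(z,z',\bar x,\bar u)=s(z,z',\bar x,\bar u'),$$

where $u_i=z$, $u'_i=z'$, and all other entries of $\bar u,\bar u'$ are new variables. The query is the negation of

$$E_1(z_0,z_1)\wedge\dots\wedge E_M(z_{M-1},z_M),\qquad z_0=\mathbf 0,\quad z_M=\mathbf 1. \tag{3}$$

By Proposition 3, it suffices to show that (3) is unsolvable for some $s$ if and only if there is a good cover.

*From witnesses to a cover.* Suppose that (3) is unsolvable for $s$. Each $E_r(z,z)$ is solvable, by giving all its variables the value $z$. Hence no $E_r(\mathbf 0,\mathbf 1)$ is solvable, since otherwise the $z_j$ could jump from $\mathbf 0$ to $\mathbf 1$ at position $r$.

Identify $I$ with the diagonal of $U$. Let $D_i$ be the set of $\bar x\in I^m$ such that

$$s(\mathbf 0,\mathbf 1,\bar x,\bar u)=s(\mathbf 0,\mathbf 1,\bar x,\bar u')\quad\text{for some }\bar u,\bar u'\in I^N\text{ with }u_i=0,\ u'_i=1.$$

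These sets are closed, by compactness. For fixed $\bar x$, the map $s(\mathbf 0,\mathbf 1,\bar x,\cdot)$ sends the $(N-1)$-sphere $\partial I^N$ into $\mathbb R^{N-1}$. By the Borsuk–Ulam theorem it identifies two antipodal points, and these lie on opposite facets. So the $D_i$ cover $I^m$. The cover is good because no $E_r(\mathbf 0,\mathbf 1)$ is solvable.

*From a cover to witnesses.* Let $(D_i)$ be a good cover. Choose $b_1,\dots,b_N\in\mathbb R^{N-1}$ such that any $N-1$ of them are linearly independent. On $I^m\times I^N$ put

$$g(\bar x,\bar u)=\sum_{i=1}^N\operatorname{dist}(\bar x,D_i)\,u_i\,b_i,$$

where $\operatorname{dist}(\bar x,\emptyset)=1$. At least one of the distances vanishes at each $\bar x$. Linear independence therefore gives

$$g(\bar x,\bar u)=g(\bar x,\bar u')\ \text{ and }\ u_i\ne u_i'\quad\Longrightarrow\quad\bar x\in D_i. \tag{4}$$

For $z\ne z'$ let $\rho(x)=|x-z|/(|x-z|+|x-z'|)$. This maps $U$ to $I$, with $\rho(z)=0$ and $\rho(z')=1$. Applying $\rho$ entrywise, define

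$$s(z,z',\bar x,\bar u)=(\tfrac12,\dots,\tfrac12)+\varepsilon\,|z-z'|\,g(\rho\bar x,\rho\bar u),$$

with the second summand equal to 0 when $z=z'$. Since $g$ is bounded, $s$ is continuous, and for small $\varepsilon>0$ it takes values in $I^{N-1}$.

In a solution of (3), some $r$ has $z_{r-1}\ne z_r$. For that $r$ the point $\rho\bar x$ lies in $P_r$. By (4) it also lies in $D_i$ for all $i\in\Lambda_r$. This contradicts goodness, so (3) is unsolvable. □

## 8 FUTURE WORK

Three questions remain. First, the queries of Theorem 5 repeat attributes without bound, and we do not know whether $d+2$ occurrences already give undecidability. Second, Theorem 1 allows cuts whose level depends on the variables, but Theorems 2 and 4 do not. An exact treatment must handle circular dependencies among levels as well as among values. Third, Example 3 shows that merging can destroy continuity. It would be useful to have a checkable condition under which the witnesses of two imprecise clauses can be glued.
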